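# Asymptotically Bayes-optimal reinforcement learning via Hypermodel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypermodels make approximate Thompson sampling affordable in reinforcement learning (RL). For finite-horizon tabular MDPs with independent Dirichlet priors, Li, Xu and Luo (2023) bound the Bayesian regret of their hypermodel agent, HyperFQI, by $\tilde O(H^2\sqrt{\beta|\mathcal X||\mathcal A|K})$ over $K$ episodes. We determine the smallest achievable Bayesian regret in this model as $K\to\infty$. It equals $(c^*+o(1))\log^2K$, where $c^*$ is an explicit function of the prior and is at most $H^2|\mathcal X|\sqrt{\beta\log(1+|\mathcal A|)/8}$. The lower bound holds for every algorithm. The upper bound is attained by a calibrated version of HyperFQI that does not know the prior and whose hypermodel adds only polylogarithmic computation per state-action pair. Sparse priors, which require deep exploration, are included.

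## 1. Introduction

An RL agent must decide how long to keep testing a plan that looks slightly worse than its best one. Thompson sampling settles this by acting on a posterior draw (Thompson, 1933). Randomized least-squares value iteration imitates the draw with a perturbed regression (Osband et al., 2019). A hypermodel stores a whole family of perturbed solutions and selects one through a random index (Dwaracherla et al., 2020).

Li, Xu and Luo (2023) combined hypermodels with fitted Q-iteration. Their Theorem 5.3 gives Bayesian regret $\tilde O(H^2\sqrt{\beta|\mathcal X||\mathcal A|K})$ under Dirichlet priors of mass $\beta$, with an index of logarithmic dimension. Li et al. (2024) develop that analysis.

The worst case is now well understood. The minimax rate $\sqrt{H^3|\mathcal X||\mathcal A|K}$ is attained up to logarithms by randomized value functions (Xiong et al., 2022), by ensembles (Cassel and Rosenberg, 2026), and by posterior sampling under arbitrary priors (Goo and Hong, 2026). Zamir et al. (2026) remove the logarithms for large $K$. The hard instances behind this rate change with $K$, so it does not describe what is achievable under a fixed prior.

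For bandits, Lai (1987) showed that the optimal Bayesian regret under a fixed smooth prior is an explicit multiple of $\log^2K$; see also Kaufmann (2018). For MDPs, instance-optimal $\log K$ rates are known (Graves and Lai, 1997; Burnetas and Katehakis, 1997). Their coefficients diverge near ties between policies, and near ties dominate the Bayesian regret. Averaging a finite-time gap-dependent bound, as Atsidakou et al. (2023) do for bandits, can give a polylogarithmic rate but does not identify the constant.

### 1.1 Contributions

- We give a closed formula for the optimal constant $c^*$ under every independent Dirichlet prior, and prove that no algorithm improves on it.
- We show that a calibrated HyperFQI attains $c^*$. Index dimension $O(\varepsilon^{-2}\log K)$ suffices to come within a factor $(1+\varepsilon)/(1-\varepsilon)$.
- We bound $c^*$ by a quantity that grows with the number of actions only as $\sqrt{\log|\mathcal A|}$.

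We know of no earlier extension of Lai's exact constant to this class of MDPs.

## 2. Preliminary

### 2.1 Reinforcement Learning

The states form $H$ layers of size $|\mathcal X|$, and there are $|\mathcal A|\ge2$ actions. An episode starts in the first layer with a fixed distribution $\rho$. Write $x=(s,a)$ for a pair and $D=H|\mathcal X||\mathcal A|$ for the number of pairs.

Playing $x$ produces an outcome $(r,s')$ from a finite set $\mathcal O_x$, with law $P_x$. Here $r\in[0,1]$, and $s'$ lies in the next layer or, after the last layer, is terminal.

**Assumption 2.1.** The $P_x$ are independent, and $P_x\sim\mathrm{Dirichlet}(\alpha_x)$ with $\alpha_x>0$ on $\mathcal O_x$. Put $\beta_x=\sum_o\alpha_x(o)$.

This contains Assumptions E.1 and E.2 of Li, Xu and Luo (2023), after outcomes with parameter zero are deleted. Known rewards and deterministic transitions are allowed. The masses $\beta_x$ need not be equal or at least 3.

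Let $\mathcal P$ be the product of the open simplices and $\Pi$ the set of deterministic policies. Given $P\in\mathcal P$, a policy $\pi$ has expected return $J_\pi$ and gap $\Delta_\pi=\max_{\pi'}J_{\pi'}-J_\pi$. It visits $x$ with probability $d^\pi_x$. We write $\pi^*$ for a maximizer of $J_\pi$ and $d^*=d^{\pi^*}$. With $V^*$ the optimal value function, set

$$g_x(r,s')=r+V^*(s'),\qquad Q_x=P_xg_x,\qquad \bar Q_x=\frac{\alpha_x^\top g_x}{\beta_x},\qquad v_x=\operatorname{Var}_{P_x}(g_x).$$

Thus $Q_x=Q^*(s,a)$, and $\bar Q_x$ is the same backup under the prior mean of $P_x$. With $\Delta_x=V^*(s)-Q_x$ we have $\Delta_\pi=\sum_xd_x^\pi\Delta_x$.

The regret given $P$ is $R_K(P)=\mathbb E[\sum_{k\le K}\Delta_{\pi_k}\mid P]$. The Bayesian regret is $\mathrm{Regret}(K)=\mathbb E R_K(P)$. Throughout, $L=\log K$.

### 2.2 Hypermodel

A tabular hypermodel $f(x,\xi)$ is affine in an index $\xi\sim N(0,I_M)$. Each pair has independent uniform unit vectors $\mathbf z_0,\mathbf z_1,\dots\in\mathbb R^M$, one for the prior and one for each observation.

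Suppose $x$ has produced $n$ outcomes, with targets $y_i=r_i+V(s_i')$. HyperFQI regresses on $y_i+\sigma_x\mathbf z_i^\top\xi$ and regularizes toward $\mu_0+\sigma_x\mathbf z_0^\top\xi$. With regularization weight one, the solution is

$$f(x,\xi)=\frac{\mu_0+\sum_{i\le n}y_i}{n+1}+\sigma_x\,m_x^\top\xi,\qquad m_x=\frac{\mathbf z_0+\dots+\mathbf z_n}{n+1}.\tag{1}$$

## 3. Algorithm

Given $K$ and $\varepsilon\in(0,1/3]$, set

$$M=\lceil192\,\varepsilon^{-2}L\rceil,\qquad N=\lceil L^6\rceil,\qquad\mu_0=L^{3/2},\qquad\sigma_x^2=\frac{\hat v_x}{1-\varepsilon},\tag{2}$$

where $\hat v_x$ is the variance of the empirical distribution of $y_1,\dots,y_n$, and is zero if $n=0$.

**Algorithm 1 (Calibrated HyperFQI).** In each episode $k$:

1. Draw independent indices $\xi_1(s),\dots,\xi_N(s)$ for every state $s$.
2. Set $V(\text{terminal})=0$. Going backward through the layers, use (1) and (2) to compute
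$$F_{(s,a)}=\max_{j\le N}f((s,a),\xi_j(s)),\qquad V(s)=\min\{2H,\max_aF_{(s,a)}\}.$$
3. Follow $\pi_k(s)\in\arg\max_aF_{(s,a)}$, and store each outcome with a fresh unit vector.

The maximum over indices is the optimistic index sampling option of Li, Xu and Luo (2023). The main change is that the noise scale is estimated from the targets. We also raise the prior mean and cap the values. Variance-scaled noise with capped values appears in Xiong et al. (2022), and optimism of order $1/n$ in Lee and Oh (2025).

The vectors $m_x$ are updated incrementally. Index sampling costs $O(MN)$ operations per pair and episode.

## 4. Analysis

The constant in our theorem is

$$c^*=\frac12\sum_x\beta_x\,\mathbb E\big[(Q_x-\bar Q_x)\,\mathbb 1\{d_x^*>0\}\big].\tag{3}$$

It measures how far the pairs used by the optimal policy exceed their prior-mean backups. Appendix A shows that it does not depend on the choice of $\pi^*$.

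### 4.1 How does calibration produce the optimal constant?

**Example 4.1.** Take a Bernoulli bandit with uniform priors. Then $\beta_x=2$ and $\bar Q_x=1/2$, so
$$c^*=\mathbb E\max_xQ_x-\frac12=\frac{|\mathcal A|-1}{2(|\mathcal A|+1)}.$$
This is the value of Lai's constant for that prior.

Informally, suppose a rival policy is worse than the optimum by a small amount $u$. Pairs used by the optimal policy are learned at no cost. The rival's other pairs are seen only when the rival is played. After $n$ such episodes, its estimated return has variance about $\mathcal V/n$, where $\mathcal V$ sums $d_yv_y$ over those pairs.

Independent calibrated indices perturb the rival's return with that same variance. They add variances, whereas a separate bonus at each pair would add standard deviations (compare Osband and Van Roy, 2017). The rival is then played about $2\mathcal V\log(Ku^2)/u^2$ times. To average this over the prior we need the density of near ties weighted by variance.

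**Lemma 4.2 (Variance-weighted density).** *Condition on $P_{-x}=(P_y)_{y\ne x}$ and let*
$$\psi_x(q)=\beta_x\mathbb E[(Q_x-\bar Q_x)\mathbb 1\{Q_x>q\}\mid P_{-x}].$$
*Then $\psi_x$ is continuous, takes values in $[0,\beta_xH]$, and vanishes outside $(\min g_x,\max g_x)$. For every measurable $\varphi\ge0$,*
$$\mathbb E[v_x\varphi(Q_x)\mid P_{-x}]=\int\varphi(q)\psi_x(q)\,dq.$$

This is a form of the Stein identity for the Dirichlet law (Gan, Röllin and Ross, 2017). The weighted density is bounded even when the density of $Q_x$ is not.

### 4.2 Regret bound

**Theorem 4.3 (Optimal Bayesian regret).** *Fix a prior satisfying Assumption 2.1.*

*(a) If Algorithm 1 is run with $\varepsilon=\varepsilon_K\to\varepsilon_0\in[0,1/3]$, then*
$$\limsup_{K\to\infty}\frac{\mathrm{Regret}(K)}{\log^2K}\le\frac{1+\varepsilon_0}{1-\varepsilon_0}\,c^*.$$

*(b) Every algorithm, even one that knows $K$ and the prior and adapts within episodes, satisfies*
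$$\liminf_{K\to\infty}\frac{\mathrm{Regret}(K)}{\log^2K}\ge c^*.$$

*(c) If $\beta_x=\beta$ for all $x$, then $c^*\le H^2|\mathcal X|\sqrt{\beta\log(1+|\mathcal A|)/8}$.*

In particular, if $\varepsilon_K\to0$, however slowly, Algorithm 1 has Bayesian regret $(c^*+o(1))\log^2K$. It also keeps the known worst-case rate for large $K$.

**Proposition 4.4.** *There is $K_0$, depending only on $H$, $|\mathcal X|$, $|\mathcal A|$ and the outcome sets, such that Algorithm 1 satisfies $R_K(P)\le140\sqrt{H^3|\mathcal X||\mathcal A|K\log K}$ for all $K\ge K_0$ and $P\in\mathcal P$.*

**Remark 4.5.** These results are asymptotic. The speed of convergence in Theorem 4.3 depends on the prior, and we claim no improvement for small $K$. The upper bounds concern Algorithm 1, which takes $K$ as input, and not HyperFQI with a constant noise scale.

## Appendix A. Near ties under the Dirichlet prior

In all appendices $K$ is large. The positive constants $C,c$ depend on the dimensions and outcome sets, and on the prior when we average over it. In statements about an approach sequence (Definition A.2), they may also depend on that sequence. They never depend on $K$ or $\varepsilon$.

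### A.1 Margins and thresholds

Fix $x$ and $P_{-x}$. This fixes $g_x$ and every $d_x^\pi$. Adding $\theta$ to the reward at $x$ makes the optimal return $\max_\pi(J_\pi+\theta d_x^\pi)$. By backward induction, this depends on $(P_x,\theta)$ only through $Q_x+\theta$. Write it as $\Phi_x(Q_x+\theta)$. The function $\Phi_x$ is determined by $P_{-x}$, and is convex and piecewise linear with at most $|\Pi|$ kinks.

Let the *margin* $\lambda_x$ be the distance from $Q_x$ to the nearest kink, capped at 1. For $|\theta|\le\lambda_x$ we have $J_\pi+\theta d_x^\pi\le J_{\pi^*}+\theta d_x^*$. Hence

$$\Delta_\pi\ge\lambda_x|d_x^\pi-d_x^*|\qquad\text{for all }\pi.\tag{4}$$

Some policy avoids $x$, so $\Phi_x$ is constant to the left of its first kink $c_x$. Put $c_x=\infty$ if there is no kink. Then $d_x^*=0$ if $Q_x<c_x$, and $d_x^*>0$ if $Q_x>c_x$. Moreover,

$$\Gamma_x:=(c_x-Q_x)_+=\min_{\pi:\,d_x^\pi>0}\Delta_\pi/d_x^\pi.\tag{5}$$

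Let $\Delta_{\min}$ be the smallest positive $\Delta_\pi$, or 1 if there is none. Define

$$\Theta_K=\sum_{x:\,K^{-1/2}\le\Gamma_x\le1}\frac{2v_x\log(K\Gamma_x^2)}{\Gamma_x},\qquad\Omega_K=1+\sum_x\frac{v_x}{\max(\lambda_x,1/K)}.$$

A positive $\Gamma_x$ is at least $\lambda_x$ and at least $\Delta_{\min}$. Therefore

$$\Theta_K\le2L\Omega_K,\qquad\Theta_K\le CL/\Delta_{\min}.\tag{6}$$

### A.2 Proofs of Lemma 4.2 and Theorem 4.3(c)

**Proof of Lemma 4.2.** If $g_x$ is constant, both sides vanish. Otherwise use the coordinates $\log P_x$ modulo constants. In these coordinates the Dirichlet density $w$ is proportional to $\prod_oP_x(o)^{\alpha_x(o)}$.

Write the coordinate vector as $\omega+\theta g_x$, with $\omega$ in a linear complement of $g_x$. We call the curve obtained by varying $\theta$ a *tilting curve*. Along it,

$$\partial_\theta Q_x=v_x>0,\qquad\partial_\theta w=-\beta_x(Q_x-\bar Q_x)\,w.$$

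The mean $Q_x$ runs through $I=(\min g_x,\max g_x)$, and $w\to0$ as $\theta\to\infty$. Let $P_{\omega,q}$ be the point of the curve with mean $q$, and $w(\omega,q)$ the density there. Changing variables from $\theta$ to $q$ gives, for measurable $\chi\ge0$,

$$\mathbb E[v_x\chi(P_x)\mid P_{-x}]=\int_I\!\int\chi(P_{\omega,q})\,w(\omega,q)\,d\omega\,dq.\tag{7}$$

Integrating the formula for $\partial_\theta w$ over $\{Q_x>q\}$ gives $\int w(\omega,q)\,d\omega=\psi_x(q)$ for $q\in I$. This proves the identity and nonnegativity. The remaining claims follow from the definition of $\psi_x$, because $Q_x$ has no atoms and has mean $\bar Q_x$. ∎

If $g_x$ is constant then $Q_x=\bar Q_x$. Otherwise $Q_x\ne c_x$ almost surely. So for any choice of $\pi^*$, formula (3) reads $c^*=\frac12\sum_x\mathbb E\psi_x(c_x)$, with $\psi_x(\infty)=0$.

**Lemma A.1.** $\mathbb E\Theta_K/L^2\to c^*$.

**Proof.** Apply Lemma 4.2 and substitute $\Gamma_x=K^{-t}$. The term of $x$ has conditional mean
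$$L^2\int_0^{1/2}2(1-2t)\,\psi_x(c_x-K^{-t})\,dt.$$
The integral is bounded and tends to $\psi_x(c_x)/2$. Bounded convergence finishes the proof. ∎

**Proof of Theorem 4.3(c).** Put $X=Q_x-\bar Q_x$. By Lemma 4.2 and Fubini's theorem, $\beta\,\mathbb E[Xe^{\theta X}]=\theta\,\mathbb E[v_xe^{\theta X}]$ for $\theta\ge0$. Since $v_x\le H^2/4$, integration in $\theta$ gives $\log\mathbb Ee^{\theta X}\le\theta^2H^2/(8\beta)$. Hence, at each state,
$$\mathbb E\max_a(Q_{(s,a)}-\bar Q_{(s,a)})_+\le H\sqrt{\log(1+|\mathcal A|)/(2\beta)}.$$
At most one action at each of the $H|\mathcal X|$ states contributes to (3). ∎

### A.3 Reduction to a single tie

Let $\mathcal Z\subset\mathcal P$ consist of the points at which, for some three policies, $J_{\pi_1}-J_{\pi_3}$ and $J_{\pi_2}-J_{\pi_3}$ both vanish and have linearly independent gradients. This is a finite union of submanifolds of codimension two.

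For fixed $x$, tilting $P_x$ by $\theta g_x$ is a locally Lipschitz map of $(P,\theta)$. The image of $\mathcal Z\times\mathbb R$ therefore has measure zero. So for almost every $P_{-x}$, almost every tilting curve misses $\mathcal Z$.

**Definition A.2 (Approach sequence).** Take a pair $x$, a sign $\pm$, an exponent $t\in(0,1)$, and a point $P^0\in\mathcal P\setminus\mathcal Z$ at which $v_x>0$ and $Q_x$ is a kink of $\Phi_x$. Put $u=K^{-t}$. Let $P_K$ be obtained from $P^0$ by moving along the tilting curve of $x$ until $Q_x$ has changed by $\pm u$.

**Lemma A.3 (Localization).** *We have $\mathbb E\Omega_K=O(L)$. If measurable functions $\chi_K:\mathcal P\to[0,C]$ satisfy $\chi_K(P_K)\to0$ along every approach sequence, then $\mathbb E[\chi_K\Omega_K]=o(L)$.*

**Proof.** Fix $x$, condition on $P_{-x}$ with $g_x$ nonconstant, and use (7). The values of $q$ with margin 1, or margin at most $1/K$, contribute $O(1)$. Every other value has the form $q_0\pm K^{-t}$ for a kink $q_0$ and $t\in(0,1)$. Each kink and sign contributes at most

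$$L\int_0^1\!\int\chi_K(P_{\omega,q_0\pm K^{-t}},P_{-x})\;w(\omega,q_0\pm K^{-t})\,d\omega\,dt,$$

where $w=0$ outside $I$. The inner integral is at most $C\psi_x(q_0\pm K^{-t})\le C\beta_xH$. Taking $\chi_K=1$ proves the first claim.

For the second claim, the inner integral tends to zero. If $q_0\notin I$, this follows from continuity of $\psi_x$. If $q_0\in I$, then $w(\cdot,q_0\pm K^{-t})\to w(\cdot,q_0)$ pointwise and the integrals converge. By Scheffé's lemma the convergence holds in $L^1$, while $\chi_K\to0$ for almost every $\omega$. Apply bounded convergence in $t$ and $P_{-x}$. ∎

**Lemma A.4 (Structure of a tie).** *Fix an approach sequence. Let $\Pi_0$ be the set of optimal policies at $P^0$, and $Y=\{y:v_y(P^0)>0\}$. There are $\pi^*\in\Pi_0$, numbers $\tau_\pi\in[0,1]$ for $\pi\in\Pi_0$, not all zero, and $\nu\in\mathbb R^Y$ such that:*

1. *At $P_K$, the policy $\pi^*$ is optimal, $\Delta_\pi=\tau_\pi u$ for $\pi\in\Pi_0$, and $\Delta_\pi\ge c$ for $\pi\notin\Pi_0$.*
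2. *At $P^0$, $d_y^\pi-d_y^*=\tau_\pi\nu_y$ for all $\pi\in\Pi_0$ and $y\in Y$.*
3. *Put $Y_0=\{y\in Y:d_y^*=0<\nu_y\}$ and $\mathcal V=\sum_{y\in Y_0}\nu_yv_y(P^0)$. The pairs in $Y_0$ lie at distinct states and satisfy $\Gamma_y(P_K)\sim u/\nu_y$. Moreover,*
$$\Theta_K(P_K)=\big(2\mathcal V(1-2t)_++o(1)\big)L/u.\tag{8}$$

**Proof.** A policy in $\Pi_0$ has value $V^*$ at every state that it reaches. So at $P^0$ the gradient of $J_\pi$ with respect to $P_y$ is $d_y^\pi g_y$, modulo constants. For the same reason, $J_\pi(P_K)=J_\pi(P^0)\pm d_x^\pi u$.

Choose $\pi^*$ to maximize $\pm d_x^\pi$ over $\Pi_0$, and set $\tau_\pi=|d_x^\pi-d_x^*|$. These are not all zero because $Q_x$ is a kink. Together with continuity, this proves part 1.

Since $P^0\notin\mathcal Z$, the gradient formula shows that the vectors $(d_y^\pi-d_y^*)_{y\in Y}$ are pairwise linearly dependent. Their $x$-coordinates are $\mp\tau_\pi$, which proves part 2.

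Any policy with $\tau_\pi>0$ uses every pair in $Y_0$, so these pairs lie at distinct states. Whether $d_y^\pi>0$ does not depend on $P\in\mathcal P$. Hence (5) and parts 1 and 2 give the following at $P_K$:

- For $y\in Y_0$, $\Gamma_y\sim u/\nu_y$.
- For $y\in Y\setminus Y_0$, $\Gamma_y$ is zero or at least $c$.
- For $y\notin Y$, $\Gamma_y$ is zero or at least $cu$, and $v_y\to0$.

Summing gives (8). ∎

## Appendix B. Regret of Calibrated HyperFQI

In B.1–B.3 we fix $P$, and all constants are uniform in $P$.

### B.1 The good event

Draw each pair's outcomes $O_{x,1},O_{x,2},\dots$ and unit vectors in advance, and reveal them as the pair is visited. In episode $k$, let $n_x$ be the current count and $\bar n_x=n_x+1$. Let $\mathbb E_k$ condition on $P$ and the past, before that episode's indices are drawn. Define

$$G_x=\max_{j\le N}\frac{m_x^\top\xi_j(s)}{\|m_x\|},\qquad\kappa_x=\|m_x\|\sqrt{\frac{\bar n_x}{1-\varepsilon}},\qquad\kappa=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\le\sqrt2.$$

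Given the past, $G_x$ is a maximum of $N$ independent standard Gaussians. These maxima are independent across states.

Let $S_{x,n}=\sum_{i\le n}(g_x(O_{x,i})-Q_x)$ and

$$Z_{x,n}=\frac{\operatorname{sign}(S_{x,n})\,(|S_{x,n}|-2HL)_+}{\sqrt{(n+1)v_x}},\qquad\zeta_x=\max_{n\le K}|Z_{x,n}|,$$

with $Z_{x,n}=0$ if $v_x=0$. The $\zeta_x$ are independent.

Freedman's (1975) inequality gives $\mathbb P(\max_{n\le m}|S_{x,n}|>\sqrt{2mv_x\theta}+H\theta)\le2e^{-\theta}$. Split the range of $n+1$ into $O(L^2)$ geometric blocks of ratio $q=1+1/L$, and take $\theta=z^2/(2q)$. For $z\le2\sqrt L$ we have $z^2/2-2\le\theta\le2L$. Hence

$$\mathbb P(\zeta_x>z)\le CL^2e^{-z^2/2}\qquad(0\le z\le2\sqrt L).\tag{9}$$

Let $\mathcal G$ be the event that the following hold for all pairs, outcomes, counts $n\le K$ and episodes.

- **(G1)** $|\#\{i\le n:O_{x,i}=o\}-nP_x(o)|\le C(\sqrt{nP_x(o)L}+L)$.
- **(G2)** $1\le\kappa_x\le\kappa$.
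- **(G3)** $|Z_{x,n}|\le2\sqrt L$.
- **(G4)** $\sqrt{\log N}\le G_x\le3\sqrt L$.
- **(G5)** $n_x\ge(1-\theta/2)\sum_{j<k}d_j-L/\theta$ for $\theta\in\{1,1/L\}$, both with $d_j=d_x^{\pi_j}$ and with $d_j=\mathbb E_jd_x^{\pi_j}$.

Then $\mathbb P(\mathcal G^c)\le C/K$, for the following reasons.

- (G1) is Bernstein's inequality, and (G3) follows from (9).
- For (G2), Lemma H.4 of Li, Xu and Luo (2023) gives $\|\mathbf z_0+\dots+\mathbf z_n\|^2\in(1\pm\varepsilon)(n+1)$ with probability $1-\delta$ whenever $M\ge64\varepsilon^{-2}\log(2/\delta)$. Take $\delta=2K^{-3}$.
- By Gaussian tail bounds, (G4) fails at a given state and episode with conditional probability at most $K^{-4}$.
- (G5) is the maximal inequality for the supermartingale $\exp((1-e^{-\theta})\sum_{j<k}d_j-\theta n_x)$.

So $\mathcal G^c$ contributes $O(1)$ to the regret.

On $\mathcal G$, every nonincreasing $\varphi$ with values in $[0,1]$ satisfies

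$$\sum_{k\le K}d_k\,\varphi(\bar n_x)\le2\sum_{i\le K}\varphi(i)+2L\tag{10}$$

for both choices of $d_k$. For $\varphi=\mathbb 1\{\cdot\le m\}$ this is (G5) with $\theta=1$. A general $\varphi$ is a mixture of such indicators.

### B.2 Comparing policies

Let $\delta_x$ be $\sqrt{v_x/\bar n_x}\,(Z_{x,n_x}+\kappa_xG_x)$, truncated to $[-1,1]$. Put

$$b_x=\min\{1,7\sqrt{v_xL/\bar n_x}\},\qquad U_k(\pi)=\sum_xd_x^\pi\min\{1,\mu_0/\bar n_x\},\qquad\eta=L^{-1/4}.$$

On $\mathcal G$ we have $|\delta_x|\le b_x$ and $\sum_xd_x^\pi\delta_x^2\le U_k(\pi)$. By (10), $\sum_kU_k(\pi_k)\le C\mu_0L$.

**Lemma B.1.** *Suppose the data before episode $k$ satisfy (G1)–(G3), and that episode's indices satisfy (G4). Then for every $\pi$,*

$$(1-C\eta)\Delta_{\pi_k}\le(1+C\eta)\Delta_\pi+\sum_x(d_x^{\pi_k}-d_x^\pi)\delta_x+CU_k(\pi_k)+CU_k(\pi).\tag{11}$$

*If also $\delta_x\ge0$ whenever $d_x^*>0$, then*

$$(1-C\eta)\Delta_{\pi_k}\le\sum_x(d_x^{\pi_k}-d_x^*)_+\,\delta_x+CU_k(\pi_k).\tag{12}$$

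**Proof.** *Step 1: one backup.* Since $G_x\ge0$, backward induction gives $0\le V\le2H$. Let $W=V-V^*$. By (G1),
$$\Big|\sum_{i\le n_x}(W(s_i')-P_xW)\Big|\le C\big(\sqrt{n_xL\operatorname{Var}_{P_x}W}+L\big).$$

For $n_x\ge1$, (G1) also shows that the square roots of the empirical and true probabilities differ by at most $C\sqrt{L/\bar n_x}$. The standard deviation of $y$ under a law $p$ is $\min_\theta\|\sqrt p\,(y-\theta)\|_2$. So the triangle inequality gives
$$|\sqrt{\hat v_x}-\sqrt{v_x}|\le\sqrt{\operatorname{Var}_{P_x}W}+C\sqrt{L/\bar n_x},$$
which is trivial for $n_x=0$.

The thresholding in $Z_{x,n}$ changes $S_{x,n}/\bar n_x$ by at most $2HL/\bar n_x$. The truncation in $\delta_x$ costs at most $CL/\bar n_x$, since a number of modulus above one is bounded by its square. Substituting into (1),

$$\Big|F_x-Q_x-\delta_x-P_xW-\frac{\mu_0}{\bar n_x}\Big|\le C\sqrt{\frac{L\operatorname{Var}_{P_x}W}{\bar n_x}}+\frac{CL}{\bar n_x}\le\frac\eta4\operatorname{Var}_{P_x}W+\frac{\mu_0}{\bar n_x}.$$

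For $|\theta|\le\eta$, the second derivative of $\log P_xe^{\theta W}$ is at least $\frac12\operatorname{Var}_{P_x}W$. Therefore

$$-\frac1\eta\log P_xe^{-\eta W}\le F_x-Q_x-\delta_x\le\frac{2\mu_0}{\bar n_x}+\frac1\eta\log P_xe^{\eta W}.\tag{13}$$

*Step 2: an upper bound along $\pi_k$.* When (13) is used to bound $V(s)$ from above, $2\mu_0/\bar n_x$ may be capped at $3H$. Indeed $V\le2H$ and $Q_x+\delta_x+P_xW\ge-1$.

Let $\Sigma$ be the sum of $\delta_x+\min\{2\mu_0/\bar n_x,3H\}-\Delta_x$ along a trajectory of $\pi_k$ under $P$. Backward induction gives $e^{\eta W(s)}\le\mathbb E_se^{\eta\Sigma}$. Use $1+z\le e^z\le1+z+z^2$ for $|z|\le1$, and bound $\Sigma^2$ by Cauchy–Schwarz. This gives

$$\rho W\le\mathbb E\Sigma+\eta\mathbb E\Sigma^2\le-(1-C\eta)\Delta_{\pi_k}+\sum_xd_x^{\pi_k}\delta_x+CU_k(\pi_k).$$

*Step 3: a lower bound along $\pi$.* Choose $e_x\in[-1,\delta_x]$ for the pairs visited by $\pi$. Let $\Sigma'$ be the sum of $e_x-\Delta_x$ along a trajectory of $\pi$.

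Where the cap on $V$ is active, $W\ge H\ge\Sigma'$. Elsewhere the left inequality in (13) applies. By induction, $e^{-\eta W(s)}\le\mathbb E_se^{-\eta\Sigma'}$ at each state reached by $\pi$. Hence

$$\rho W\ge-(1+C\eta)\Delta_\pi+\sum_xd_x^\pi e_x-\sum_xd_x^\pi e_x^2.$$

Taking $e=\delta$ proves (11). For (12), take $\pi=\pi^*$ and $e_x=\delta_x\min\{1,d_x^{\pi_k}/d_x^*\}$. Then $d_x^*e_x=\min(d_x^*,d_x^{\pi_k})\delta_x$ and $d_x^*e_x^2\le d_x^{\pi_k}\delta_x^2$. ∎

### B.3 A bound for every MDP

Let $\mathcal T=\{\max_x\zeta_x\le\sqrt{\log N}\}$. On $\mathcal G\cap\mathcal T$ every $\delta_x$ is nonnegative, so (12) holds in every episode and for every choice of $\pi^*$. Let $R'_K(P)$ be the part of $R_K(P)$ incurred on $\mathcal G\cap\mathcal T$.

**Lemma B.2.** *For every $P\in\mathcal P$,*
$$R'_K\le C_0L\Omega_K+C\mu_0\log(2H/\Delta_{\min}),\qquad R_K-R'_K\le C(\Omega_K+\mu_0),$$
*where $C_0$ is a constant.*

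**Proof.** *Step 1: clipping.* We discard widths below the margin, in the manner of Simchowitz and Jamieson (2019). Put
$$B_k(\pi)=U_k(\pi)+\sum_xd_x^\pi b_x\mathbb 1\{b_x>\lambda_x/(4D)\}.$$
By (4), the discarded pairs satisfy $\sum|d_x^\pi-d_x^*|b_x\le\Delta_\pi/4$. By (10), the retained widths of $x$ sum over episodes to at most
$$C\min\{v_xL/\lambda_x,\sqrt{v_xLK}\}+2L\le CL\Omega_K.$$
Thus on $\mathcal G$, both $\sum_kB_k(\pi_k)$ and $\sum_k\mathbb E_kB_k(\pi_k)$ are at most $CL(\Omega_K+\mu_0)$.

Whenever (12) holds, it gives $\Delta_{\pi_k}\le CB_k(\pi_k)$. If $\Delta_{\pi_k}>0$, the terms of $U_k$ with $\mu_0/\bar n_x\le c\Delta_{\min}$ can also be absorbed into the left side. By (10), the other terms of $U_k$ sum to at most $C\mu_0\log(2H/\Delta_{\min})$. This proves the first claim.

*Step 2: unfavourable data.* We adapt the comparison with an optimistic draw of Agrawal and Goyal (2013). The quantity $h_k=\min_\pi(\Delta_\pi+B_k(\pi))$ is determined by the past. By (11) and (4),
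$$\Delta_{\pi_k}\le C(B_k(\pi_k)+h_k).$$
Any draw for which (12) holds has $h_k\le CB_k(\pi_k)$.

Let $p(z)$ be the probability that a maximum of $N$ independent standard Gaussians exceeds $z$. Put
$$\underline p=\prod_sp\big(\min\{\zeta_{(s,\pi^*(s))},2\sqrt L\}\big).$$
Each factor is at least $K^{-3}$, while (G4) fails at a state with probability at most $K^{-4}$. On $\mathcal G$, independence across states therefore shows that a fresh draw meets the hypotheses of (12) with probability at least $\underline p/2$. So $h_k\le C\underline p^{-1}\mathbb E_kB_k(\pi_k)$, and on $\mathcal G$,

$$\sum_k\Delta_{\pi_k}\le\frac C{\underline p}\sum_k\big(B_k(\pi_k)+\mathbb E_kB_k(\pi_k)\big).\tag{14}$$

*Step 3: the mean of $1/\underline p$.* Let $\operatorname{tail}(z)$ be the standard Gaussian upper tail. For $0\le z\le2\sqrt L$,
$$\frac1{p(z)}-1\le\frac1{N\operatorname{tail}(z)}\le\frac{C\sqrt L\,e^{z^2/2}}N.$$
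Integrating (9) gives $\mathbb E\exp(\min\{\zeta_x,2\sqrt L\}^2/2)\le CL^3$. By independence, $\mathbb E[1/\underline p]\le1+CL^{7/2}/N$. Also $\mathbb P(\mathcal T^c)\le CL^2/\sqrt N$ by (9). Hence

$$\mathbb E[\mathbb 1_{\mathcal T^c}/\underline p]\le\mathbb P(\mathcal T^c)+\mathbb E[1/\underline p-1]\le C/L.\tag{15}$$

Combining (14), (15) and Step 1 proves the second claim. ∎

### B.4 The sharp bound near a tie

**Lemma B.3.** *Along every approach sequence, $R'_K(P_K)\le\kappa^2\Theta_K(P_K)+o(L/u)$.*

**Proof.** Use the notation of Lemma A.4 and work on $\mathcal G\cap\mathcal T$. All $o(\cdot)$ terms are uniform over episodes.

*Step 1: the episodes that matter.* Call episode $k$ *critical* if $\Delta_{\pi_k}>LU_k(\pi_k)$. The other episodes have total regret at most $C\mu_0L^2=o(1/u)$.

In a critical episode $U_k(\pi_k)\le H/L$. Positive visit probabilities are bounded below along the sequence. So each pair $y$ used by $\pi_k$ has $L/\bar n_y=o(1)$, and hence $\delta_y\le o(1)\sqrt{v_y}$. By (12), $\Delta_{\pi_k}=o(1)$. Thus $\pi_k\in\Pi_0$ and $\Delta_{\pi_k}=\tau_{\pi_k}u$ with $\tau_{\pi_k}\ge c$. It follows that at most $C\mu_0L^2$ episodes use a policy outside $\Pi_0$.

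We have $|P_K-P^0|=O(u)$. For $y\in Y$, this gives $d_y^{\pi_k}-d_y^*=\tau_{\pi_k}\nu_y+O(u)$. For $y\notin Y$, it gives $\sqrt{v_y}=O(u)$, because $g_y$ is constant at $P^0$ and Lipschitz in $P$. Dividing (12) by $\tau_{\pi_k}$, every critical episode satisfies

$$(1-o(1))u\le\sum_{y\in Y:\,\nu_y>0}\nu_y\delta_y.\tag{16}$$

*Step 2: the information gathered.* Let $T_k$ be the sum of $\tau_{\pi_j}$ over critical episodes $j<k$. The critical episodes have total regret $uT_{K+1}$. Fix $\gamma>0$ and set
$$T^*=\big(2\kappa^2\mathcal V(1-2t)_++\gamma\big)L/u^2.$$

Consider a critical episode with $T_k\ge T^*$. By Lemma A.4(2) and (G5) with $\theta=1/L$, each $y$ in (16) has $\bar n_y\ge(1-o(1))\nu_yT^*$. Since $\zeta_y\le\sqrt{\log N}$, the terms $Z_{y,n_y}$ contribute $o(u)$ to (16). Therefore

$$(1-o(1))u\le\kappa\sum_{y\in Y:\,\nu_y>0}\nu_y\sqrt{v_y/\bar n_y}\;G_y.\tag{17}$$

*Step 3: counting these episodes.* For $k\le L^2/u^2$, inequality (17) forces some $G_y\ge c\sqrt L$, where $c$ may depend on $\gamma$. This has probability at most $DNK^{-c^2/2}$. The expected number of such episodes is $o(u^{-2})$.

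Now let $k>L^2/u^2$. A pair in (17) outside $Y_0$ has $d_y^*>0$ and $\nu_y>0$, so every policy in $\Pi_0$ uses it. By Step 1 and (G5), $\bar n_y\ge ck$. Its term in (17) is then $O(\sqrt{L/k})=o(u)$. If $Y_0$ is empty, (17) is impossible. Otherwise it forces
$$\sum_{y\in Y_0}\sqrt{\nu_yv_y(P^0)}\,G_y\ge(1-o(1))\,u\sqrt{T^*}/\kappa.$$

The pairs in $Y_0$ lie at distinct states. Given the past, the left side is thus a maximum of at most $N^D$ variables with law $N(0,\mathcal V)$. The displayed event has probability at most
$$K^{-(1-2t)_+-\gamma/(2\kappa^2\mathcal V)+o(1)}.$$
Over $K$ episodes, its expected number of occurrences is $o(K^{2t})=o(u^{-2})$.

Hence $\mathbb E[T_{K+1}\mathbb 1_{\mathcal G\cap\mathcal T}]\le T^*+1+o(u^{-2})$. Multiply by $u$, compare with (8), and let $\gamma\downarrow0$. ∎

### B.5 Proofs of Theorem 4.3(a) and Proposition 4.4

**Proof of Theorem 4.3(a).** Define
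$$\chi_K=\min\Big\{C_0,\ \frac{(R'_K-\kappa^2\Theta_K)_+}{L\Omega_K}\Big\}.$$
Along an approach sequence $\Omega_K\ge c/u$, so $\chi_K(P_K)\to0$ by Lemma B.3. By Lemma B.2,

$$R_K\le\kappa^2\Theta_K+L\chi_K\Omega_K+C\Omega_K+C\mu_0\log(2H/\Delta_{\min}).$$

The logarithm has finite prior mean. Indeed, each positive gap is a value of one of finitely many nonzero polynomials $J_\pi-J_{\pi'}$. For a nonzero polynomial on a convex body, the set where its modulus is at most $\theta$ has volume $O(\theta^c)$ (Carbery and Wright, 2001). Some power greater than one of the prior density is integrable. Hölder's inequality then gives $\mathbb P(\Delta_{\min}\le\theta)=O(\theta^{c'})$ with $c'>0$.

Take expectations and apply Lemmas A.1 and A.3. This gives $\mathrm{Regret}(K)\le\kappa^2c^*L^2+o(L^2)$. ∎

**Proof of Proposition 4.4.** Let $D_{x,k}=\sum_{j\le k}d_x^{\pi_j}$. By (G5), $\bar n_x\ge D_{x,k}/4$ once $D_{x,k}\ge4L$. Hence
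$$\sum_kd_x^{\pi_k}b_x\le4L+28\sqrt{v_xLD_{x,K}}.$$

Along a trajectory of any policy $\pi$, the martingale $\sum(g_x-Q_x)$ equals $\sum r-V^*(s_0)+\sum\Delta_x$. The expected remaining sum of gaps is always at most $H$, so $\mathbb E(\sum\Delta_x)^2\le2H^2$. Thus $\sum_xd_x^\pi v_x\le(1+\sqrt2)^2H^2\le6H^2$.

By (12) and Cauchy–Schwarz, $R'_K\le56\sqrt{6H^2DKL}+C\mu_0L$. By (10), the sum on the right of (14) is at most $C\sqrt{KL}$. So (15) gives $R_K-R'_K\le C\sqrt{K/L}$. Finally, $56\sqrt6<140$. ∎

## Appendix C. Proof of the lower bound, Theorem 4.3(b)

As in Lai (1987), we compare instances on the two sides of a tie. Here several rows of $P$ must change together.

Given the past, the gap and visit probabilities of an episode are a convex combination of those of deterministic policies. This holds even if the agent adapts within the episode. So linear inequalities between $\Delta_\pi$ and $d^\pi$ apply to every agent. It suffices to consider those $K$ with $\mathrm{Regret}(K)\le L^3$.

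**Step 1: controlling nearby instances.** Let $\mathcal N$ be the set of arrays $e=(e_y(o))$ with entries in
$$\{0\}\cup\{(1+1/L)^{-j}:0\le j\le2L^2\}.$$
Its size is at most $L^C$. Define $P^e$ by $P_y^e(o)\propto P_y(o)\exp(e_y(o))$.

This map is a bounded translation in logarithmic coordinates, so it changes the prior density by a bounded factor. Thus $R^+(P)=\sum_{e\in\mathcal N}R_K(P^e)$ has mean at most $L^{C_1}$ for some constant $C_1$. Let
$$\mathcal E_K=\{R^+\le L^{C_1}/\Delta_{\min}\}.$$
By (6),

$$\mathbb E[\Theta_K\mathbb 1_{\mathcal E_K^c}]\le CL^{1-C_1}\,\mathbb ER^+=O(L).\tag{18}$$

**Step 2: an alternative instance.** Take an approach sequence with $t<1/2$ and $\mathcal V>0$, and restrict to those $K$ with $P_K\in\mathcal E_K$. Fix $\gamma>0$ and put $\theta=(1+\gamma)u/\mathcal V$.

Choose $e\in\mathcal N$ by rounding $\theta g_y$ for $y\in Y_0$, with $g_y$ evaluated at $P^0$, and set $e_y=0$ elsewhere. The relative rounding error is at most $1/L$. Let $P'=P_K^e$. Since $\Delta_{\min}(P_K)\ge cu$, both $R_K(P_K)$ and $R_K(P')$ are at most $K^{t+o(1)}$.

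The gradient formula in the proof of Lemma A.4 gives, for $\pi\in\Pi_0$,
$$J_\pi(P')=J_\pi(P_K)+\theta\tau_\pi\mathcal V+o(u)=J_{\pi^*}(P_K)+\gamma\tau_\pi u+o(u).$$

Fix $y\in Y_0$. A policy that does not use $y$ either has $\tau_\pi=0$ or lies outside $\Pi_0$. In both cases its gap at $P'$ is at least $cu$. So at $P'$ every policy satisfies $d_y^\pi+\Delta_\pi/u\ge c_1$, for some $c_1>0$ depending on $\gamma$.

**Step 3: change of measure.** Let $N_y$ count the visits to $y$ in $K$ episodes, and let $E=\{N_y\ge c_1K/4\}$.

By (5), $\mathbb E_{P_K}N_y\le R_K(P_K)/\Gamma_y$. Markov's inequality gives $\mathbb P_{P_K}(E)\le K^{2t-1+o(1)}$.

Under $P'$, Markov's inequality shows that the gaps sum to at most $c_1Ku/2$, except with probability $K^{2t-1+o(1)}$. The conditional visit probabilities of $y$ then sum to at least $c_1K/2$. By Azuma's inequality, $\mathbb P_{P'}(E^c)\le K^{2t-1+o(1)}$.

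The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
$$\mathbb P_{P_K}(E)+\mathbb P_{P'}(E^c)\ge\tfrac12e^{-\mathrm{KL}},$$
where $\mathrm{KL}$ is the divergence between the two laws of the history. Hence $\mathrm{KL}\ge(1-2t-o(1))L$.

On the other hand, the chain rule and $\Gamma_y\sim u/\nu_y$ give
$$\mathrm{KL}=(1+o(1))\sum_{y\in Y_0}\mathbb E_{P_K}[N_y]\,\frac{\theta^2v_y}2\le(1+o(1))\frac{(1+\gamma)^2\,u\,R_K(P_K)}{2\mathcal V}.$$

Letting $\gamma\downarrow0$ and using (8), we obtain $R_K(P_K)\ge\Theta_K(P_K)-o(L/u)$. If $t\ge1/2$ or $\mathcal V=0$, this follows from (8) alone.

**Step 4: averaging.** Put
$$\chi_K=\mathbb 1_{\mathcal E_K}\frac{(\Theta_K-R_K)_+}{L\Omega_K},$$
with $\chi_K=0$ for the excluded values of $K$. By (6), $\chi_K\le2$. By Step 3 and $\Omega_K(P_K)\ge c/u$, it tends to zero along every approach sequence. Lemmas A.1 and A.3, together with (18), give

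$$\mathrm{Regret}(K)\ge\mathbb E\Theta_K-\mathbb E[\Theta_K\mathbb 1_{\mathcal E_K^c}]-L\,\mathbb E[\chi_K\Omega_K]=(c^*-o(1))L^2.\qquad∎$$
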